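# Borel alternative theorems for improvement sets in separable Banach spaces and a trichotomy for weak E-efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we determine which Borel evenly convex sets $Q$ in a separable Banach space admit an alternative theorem for all closed convex sets, when the multipliers may come from any standard Borel space and may be tested by any Borel condition. This happens if and only if every closed bounded convex set $U\subset Q$ is weakly compact or satisfies $0\in\operatorname{int}\operatorname{cl}(Q-U)$. As an application, we classify the convex improvement sets with $\operatorname{qi}E=\operatorname{qi}(\operatorname{cl}E)\neq\emptyset$. For problems with closed bounded convex image, weak $E$-efficiency is characterized by one linear multiplier, or else by one sequence of multipliers, or else by no Borel multiplier rule at all. In the last case a single problem can have a non-Borel solution set. Moreover, for a generating cone $K\supset E$ and a closed image with free disposal, we show that linear scalarization forces convexity of $\operatorname{cl}(F(S)+E)$.

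**Keywords** Improvement sets · Quasi interior · Alternative theorems · Weak $E$-efficient solutions · Scalarization · Coanalytic sets

## 1 Introduction

An alternative theorem turns the absence of a better feasible point into the existence of a multiplier. Scalarization and duality in vector optimization rest on such theorems. Their proofs usually use either an interiority condition or a compactness condition, and it is natural to ask whether there is a third source.

Improvement sets allow this question to be asked for many solution concepts at once. They were introduced by Chicco et al. in [2] and extended to locally convex spaces by Gutiérrez et al. in [3]. Zhao et al. obtained an alternative theorem under nonempty topological interior in [4]. Xia, Zhang and Zhao [1] replaced the interior by the quasi interior. They assumed that $\operatorname{cone}(F(S)-\bar y+E)$ is closed and convex and that $\operatorname{qi}E\subset E+\operatorname{qi}K$, which is their Assumption (Q). They asked whether closedness can be removed, whether there is a suitable assumption independent of $\bar y$, and what happens for the quasi relative interior.

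One known way to avoid qualification conditions is to use limits of multipliers, with sequences in reflexive spaces and nets in general. See Thibault [7], Jeyakumar et al. [8] and, for vector problems, Boţ et al. [9]. Pouchol et al. recently treated Farkas' lemma without closedness in [10]. On the other hand, nonreflexive spaces are known to produce complicated sets. Kaufman [11] and Kurka [12] constructed norms with non-Borel sets of norm-attaining functionals. Ostrovskii [13] constructed convex sets whose weak* closures require arbitrarily long countable iterations of sequential limits. These constructions choose a bad set in a given space. They do not decide whether a *given* solution concept has a multiplier rule, possibly of a form not yet considered.

In this paper, we decide this for all Borel evenly convex sets in separable Banach spaces and all multiplier rules with a Borel test. Theorem 3.1 shows that weak compactness and interiority are the only sources of such rules for closed convex data. We then treat convex improvement sets which contain the quasi relative interior of their closure and whose closure is not affine. For these, Corollary 3.1 and Theorems 4.1–4.3 answer the three questions of [1]. If the quasi interior is nonempty, Theorem 4.4 shows that the number of iterated limits needed for closed bounded convex problems is $0$, $1$ or $\omega_1$. The dividing line is not reflexivity: the positive cone of the James space behaves like $l^2_+$, and not like $l^1_+$. Finally, Theorem 4.5 deals with the necessity of convexity.

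## 2 Preliminaries

Throughout, $Y\ne\{0\}$ is a real separable Banach space with closed unit ball $B_Y$ and dual $Y^*$. We write $\sigma_A(\mu)=\sup_{y\in A}\langle\mu,y\rangle$, and $K^+$ is the positive dual cone of $K$. The closed unit disc and the unit circle of $\mathbb R^2$ are $\mathbb D$ and $\mathbb T$, and $\mathcal N=\mathbb N^{\mathbb N}$. For a convex set $A\subset Y$,
$$\operatorname{qi}A=\{y\in A\mid \operatorname{cl}\operatorname{cone}(A-y)=Y\},$$
$$\operatorname{qri}A=\{y\in A\mid \operatorname{cl}\operatorname{cone}(A-y)\text{ is a linear subspace}\}.$$

**Lemma 2.1** [5,6] *Let $D\subset Y$ be nonempty, closed and convex.*

(i) *$\operatorname{qri}D$ is convex and dense in $D$. A point $y\in D$ lies outside $\operatorname{qri}D$ if and only if $\langle\mu,y\rangle=\inf_D\mu<\sup_D\mu$ for some $\mu\in Y^*$.*

(ii) *$\operatorname{qi}D\ne\emptyset$ if and only if $D$ lies in no closed hyperplane, and then $\operatorname{qi}D=\operatorname{qri}D$. If $\operatorname{int}D\neq\emptyset$, then $\operatorname{qi}D=\operatorname{int}D$.*

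(iii) *If $A$ is convex and $\operatorname{cl}A=D$, then $\operatorname{qi}A=A\cap\operatorname{qi}D$ and $\operatorname{qri}A=A\cap\operatorname{qri}D$.*

**Definition 2.1** [2,3] Given a proper convex cone $K$, a nonempty set $E$ is an improvement set if $0\notin E$ and $E+K=E$.

**Definition 2.2** [14] A set $Q$ is evenly convex if for each $y\notin Q$ there is $\mu\in Y^*$ with $\langle\mu,q-y\rangle>0$ for all $q\in Q$.

**Remark 2.1** The following sets are Borel and evenly convex.

(i) Closed convex sets. These give $E$-efficiency for closed convex $E$.

(ii) $K\setminus\{0\}$ for a pointed closed convex cone $K$, which has a strictly positive functional since $Y$ is separable. This gives Pareto efficiency.

(iii) $\operatorname{qri}D$ for closed convex $D$. This gives weak efficiency. Even convexity follows from Lemma 2.1(i). For fixed $q\in\operatorname{qri}D$, the set $D\setminus\operatorname{qri}D$ is the union over $n$ of the sets
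$$\{y\in D\mid \exists\mu\in nB_{Y^*}:\ \langle\mu,q-y\rangle=1,\ \langle\mu,y\rangle=\inf\nolimits_D\mu\},$$
which are closed by weak* compactness.

**Lemma 2.2** *A closed bounded convex set $U$ fails to be weakly compact if and only if it contains a basic sequence $(x_n)$ with $\langle f,x_n\rangle\ge1$ for some $f\in Y^*$ and all $n$.*

*Proof* A basic sequence has no nonzero weak cluster point [15, Lemma 1.6.1], so the condition is sufficient. Conversely, take $u^{**}\in Y^{**}\setminus Y$ in the weak* closure of $U$, and $f$ with $\langle u^{**},f\rangle>1$. The set $\{u\in U\mid\langle f,u\rangle>1\}$ is bounded, bounded away from $0$ and not relatively weakly compact. By the Kadec–Pełczyński theorem [15, Theorem 1.5.6], every such set contains a basic sequence. □

A subset of a standard Borel space is *analytic* if it is the projection of a Borel subset of a product with another standard Borel space. It is *coanalytic* if its complement is analytic. An analytic (coanalytic) set is *complete* if every analytic (coanalytic) set is its preimage under a Borel map.

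Let $\mathcal C$ be the family of nonempty closed convex subsets of $Y$. We give it the Effros $\sigma$-algebra, generated by the sets $\{A\mid A\cap V\neq\emptyset\}$ with $V$ open. Then $\mathcal C$ is a standard Borel space and the relation $y\in A$ is Borel. The bounded sets form a Borel subfamily $\mathcal C_b$.

**Lemma 2.3** [16, Sects. 12, 14, 15, 18, 27]

(i) *There are Borel maps $d_n:\mathcal C\to Y$ such that $\{d_n(A)\mid n\ge1\}$ is a dense subset of $A$.*

(ii) *Disjoint analytic sets are separated by a Borel set. In particular, a set which is analytic and coanalytic is Borel.*

(iii) *Injective Borel maps between standard Borel spaces take Borel sets to Borel sets.*

(iv) *If $Z$ is standard Borel and $Z'$ is Polish, a Borel subset of $Z\times Z'$ with compact sections in $Z'$ has a Borel projection to $Z$.*

(v) *Every nonempty analytic subset of $\mathbb T$ is a continuous image of $\mathcal N$. There is a complete analytic subset of $\mathbb T$, and it is not Borel.*

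**Definition 2.3** A set $Q\subset Y$ *admits a Borel alternative theorem* if there are a standard Borel space $\mathcal M$ and a Borel set $\mathcal T\subset\mathcal C\times\mathcal M$ such that, for every $A\in\mathcal C$, exactly one of the following holds:

(i) $A\cap Q\neq\emptyset$;

(ii) there is $m\in\mathcal M$ with $(A,m)\in\mathcal T$.

**Remark 2.2** The definition is deliberately generous. The multiplier $m$ may be a functional (we use the weak* Borel structure on $Y^*$), a sequence of functionals, an operator into a separable Banach space, or a Lipschitz function. The test may consist of countably many inequalities $\varphi(m,y)\ge0$ for all $y\in A$, with $\varphi$ Borel in $m$ and continuous in $y$. Indeed, these need only be checked at the points $d_n(A)$. Arbitrary nets are not covered. Nor, in general, are inequalities over all $y\in A$ with discontinuous $\varphi$, which can simply restate that $A\cap Q=\emptyset$.

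## 3 Characterizations of sets admitting a Borel alternative theorem

In this section, we prove the main characterization and test it on several cones. We consider the following condition on a convex set $Q$.

**Assumption (C)** Every nonempty closed bounded convex set $U\subset Q$ is weakly compact or satisfies $0\in\operatorname{int}\operatorname{cl}(Q-U)$.

The second option is a qualification condition of Robinson's type [17]. Assumption (C) is invariant under translations and under $Q\mapsto-Q$. The first lemma collects standard arguments; for (ii), compare [18].

**Lemma 3.1** *Let $Q$ be nonempty and evenly convex, $D=\operatorname{cl}Q$ and $A\in\mathcal C$.*

(i) *$(1-t)q+tx\in Q$ for $q\in Q$, $x\in D$ and $0\le t<1$.*

(ii) *If $A$ is bounded, then $\operatorname{int}\operatorname{cl}(D-A)=\operatorname{int}(D-A)$.*

(iii) *If $0\in\operatorname{int}(D-A)$, then $A\cap Q\ne\emptyset$.*

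(iv) *Let $(y_n)$ be dense in $H=A\cap D\neq\emptyset$. Let $p=\sum t_ny_n$, where $t_n>0$, $\sum t_n=1$ and $\sum t_n\|y_n\|<\infty$. Then $p\in H$, and every $\mu\in Y^*$ attaining its minimum over $H$ at $p$ is constant on $H$. Moreover, $A\cap Q\neq\emptyset$ if and only if $p\in Q$.*

*Proof* (i) A continuous affine function which is positive on $Q$ is nonnegative on $D$. Hence it is positive at $(1-t)q+tx$.

(ii) After translating $A$, suppose that $rB_Y\subset\operatorname{cl}(D-A)$, and let $\|z_0\|\le r/2$. Choose successively $x_n\in D$ and $a_n\in A$ so that $z_n=2z_{n-1}-(x_n-a_n)$ has norm at most $r/2$. Both $(a_n)$ and $(x_n)$ are bounded, and
$$z_0=\sum_{n\ge1}2^{-n}x_n-\sum_{n\ge1}2^{-n}a_n\in D-A.$$

(iii) Fix $q\in Q$ and $a_0\in A$. For small $s>0$ we have $-s(q-a_0)=x-a$ with $x\in D$ and $a\in A$. By (i), the point $(x+sq)/(1+s)=(a+sa_0)/(1+s)$ lies in $A\cap Q$.

(iv) We have $p\in H$ because $H$ is closed and convex. If $\mu$ is minimal at $p$, then $\sum t_n\langle\mu,y_n-p\rangle=0$ has nonnegative terms, so $\mu$ is constant on $H$. If $p\notin Q$, take $\mu$ with $\langle\mu,q-p\rangle>0$ on $Q$. It is minimal over $H$ at $p$, so it is constant on $H$. Thus $A\cap Q=H\cap Q=\emptyset$. □

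The next lemma codes analytic sets by a failure of weak compactness. This general idea goes back to Kaufman [11].

**Lemma 3.2** *Let $U$ be closed, bounded, convex and not weakly compact, and let $M\subset\mathbb T$ be analytic. Then there is a nonempty closed convex set $\Gamma\subset U\times\mathbb D$ such that*
$$M=\{h\in\mathbb T\mid (u,h)\in\Gamma\text{ for some }u\}.$$

*Proof* If $M=\emptyset$, take $\Gamma=U\times\{0\}$. Otherwise let $g:\mathcal N\to M$ be continuous and onto. Take $(x_n)$ and $f$ from Lemma 2.2, and relabel $(x_n)$ as $(x_s)$, where $s$ runs through the nonempty finite sequences in $\mathbb N$. Let $|s|$ be the length of $s$ and $N_s\subset\mathcal N$ the set of its extensions. For a Borel probability measure $m$ on $\mathcal N$, put
$$c_s(m)=2^{-|s|}m(N_s),\qquad u(m)=\sum_sc_s(m)x_s,\qquad h(m)=\int g\,dm .$$
Since $\sum_sc_s(m)=1$, we have $u(m)\in U$. Let $\Gamma$ be the set of all pairs $(u(m),h(m))$. It is convex.

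Suppose that $(u(m_j),h(m_j))\to(u,h)$. Expand $u=\sum c_sx_s$ with respect to the basic sequence. Then $c_s(m_j)\to c_s\geq0$ for every $s$, and
$$\sum_sc_s(m_j)\langle f,x_s\rangle\to\sum_sc_s\langle f,x_s\rangle .$$
Since $\langle f,x_s\rangle\ge1$, Scheffé's lemma gives $\sum_s|c_s(m_j)-c_s|\to0$. Hence the numbers $b_s=2^{|s|}c_s$ satisfy $\sum_nb_{(n)}=1$ and $\sum_nb_{(s,n)}=b_s$.

By Kolmogorov's extension theorem, there is a probability measure $m$ with $m(N_s)=b_s$. Thus $u=u(m)$ and $m_j(N_s)\to m(N_s)$. Every open set $V\subset\mathcal N$ is a countable disjoint union of sets $N_s$, so $\liminf m_j(V)\ge m(V)$. Therefore $m_j\to m$ weakly and $h=h(m)$. This shows that $\Gamma$ is closed.

Dirac measures give every $h\in M$. Conversely, if $h=h(m)\in\mathbb T$, then $\int h\cdot g\,dm=1$ while $h\cdot g\le1$. So $g=h$ almost everywhere, and $h\in M$. □

**Theorem 3.1** *Let $Q$ be a nonempty Borel evenly convex subset of the separable Banach space $Y$. The following statements are equivalent:*

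(i) *$Q$ admits a Borel alternative theorem;*

(ii) *$\{A\in\mathcal C\mid A\cap Q=\emptyset\}$ is Borel;*

(iii) *$Q$ satisfies Assumption (C).*

*If they fail, then $\{A\in\mathcal C_b\mid A\cap Q=\emptyset\}$ is complete coanalytic.*

*Proof* The family of sets meeting $Q$ is analytic, and (i) says that its complement is analytic. So (i) and (ii) are equivalent by Lemma 2.3(ii).

Assume that (iii) fails for a set $U$. There is $w\in Y$ with
$$tw\notin Q-U\quad\text{for all }t>0. \tag{1}$$
Otherwise the closed convex set $\operatorname{cl}(Q-U)$ would be absorbing, hence a neighborhood of $0$ by Baire's theorem. Take $\Gamma$ from Lemma 3.2 for a complete analytic set $M$, and define
$$A_s=\{u+(1-s\cdot h)w\mid(u,h)\in\Gamma\},\qquad s\in\mathbb T .$$
These sets are bounded and convex, and they are closed because $\mathbb D$ is compact. The map $s\mapsto A_s$ is continuous for the Hausdorff distance, so it is Borel. By (1), $A_s$ meets $Q$ if and only if $s\cdot h=1$ for some $(u,h)\in\Gamma$, that is, if and only if $s\in M$. This proves the last assertion and shows that (ii) fails.

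Now assume (iii), and put $D=\operatorname{cl}Q$. A set $A$ meets $Q$ if and only if one of the sets $\operatorname{cl}(A\cap\operatorname{int}(nB_Y))$ does, and these depend on $A$ in a Borel way. So it is enough to prove that $\mathcal H=\{A\in\mathcal C_b\mid A\cap Q\ne\emptyset\}$ is Borel. Put
$$\mathcal R=\{A\in\mathcal C_b\mid0\in\operatorname{int}\operatorname{cl}(D-A)\},$$
$$\mathcal V=\{A\in\mathcal C_b\mid A\cap D\text{ is not weakly compact}\}.$$

The family $\mathcal R$ is Borel. Indeed, $A\in\mathcal R$ means that, for some $k$, $\operatorname{dist}(y,D-A)=0$ for all $y$ of norm less than $1/k$ in a fixed countable dense set. By Lemma 3.1(ii) and (iii), $\mathcal R\subset\mathcal H$.

The family $\mathcal V$ is analytic by Lemma 2.2. Indeed, the sequences in that lemma are those which, for some $k$, have basis constant at most $k$ and convex hull at distance at least $1/k$ from $0$. They form a Borel subset of $Y^{\mathbb N}$.

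We claim that $\mathcal H\cap\mathcal V\subset\mathcal R$. Let $A\in\mathcal V$ and $q\in A\cap Q$. By Lemma 3.1(i), $U=\frac12(q+(A\cap D))$ is contained in $A\cap Q$. It is closed, bounded, convex and not weakly compact. So (iii) gives $0\in\operatorname{int}\operatorname{cl}(Q-U)$, and $A\in\mathcal R$.

By Lemma 2.3(ii), there is a Borel family $\mathcal B\subset\mathcal C_b$ with
$$\mathcal H\setminus\mathcal R\subset\mathcal B,\qquad\mathcal B\cap\mathcal V=\emptyset.$$
A sequence of functionals separating the points of $Y$ defines a weakly continuous injection $j:Y\to\mathbb R^{\mathbb N}$. For each closed ball $V$, the set
$$\{(A,j(y))\mid A\in\mathcal B,\ y\in A\cap D\cap V\}$$
is Borel by Lemma 2.3(iii), and its sections are compact. By Lemma 2.3(iv), $\{A\in\mathcal B\mid A\cap D\cap V\neq\emptyset\}$ is Borel.

Open sets are countable unions of closed balls. Hence $\mathcal B'=\{A\in\mathcal B\mid A\cap D\ne\emptyset\}$ is Borel, and $A\mapsto A\cap D$ is a Borel map on $\mathcal B'$. So is $p(A)=\sum_{n\geq1}2^{-n}d_n(A\cap D)$. By Lemma 3.1(iv),
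$$\mathcal H=\mathcal R\cup\{A\in\mathcal B'\mid p(A)\in Q\},$$
which is Borel. □

**Corollary 3.1** *Let $D$ be nonempty, closed and convex with $\operatorname{qi}D=\emptyset$. Then $\operatorname{qri}D$ admits a Borel alternative theorem if and only if $D\cap nB_Y$ is weakly compact for every $n$.*

*Proof* The set $D-D$ lies in a closed hyperplane, so the second option in Assumption (C) never occurs. It remains to note that $\frac12(q+(D\cap nB_Y))\subset\operatorname{qri}D$ for $q\in\operatorname{qri}D$. □

The next two lemmas serve the case of nonempty quasi interior.

**Lemma 3.3** *Let $W$ be convex with $\operatorname{qi}(\operatorname{cl}W)\neq\emptyset$ and $\operatorname{int}\operatorname{cl}W=\emptyset$. Then there is a weak\* null sequence $(\nu_k)$ with $\|\nu_k\|=1$ and $\sigma_W(\nu_k)\to0$. Moreover, $\operatorname{int}\operatorname{cl}(W+L)=\emptyset$ for every compact set $L$.*

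*Proof* We may assume that $0\in\operatorname{qi}(\operatorname{cl}W)$. Take $y_k\notin\operatorname{cl}W$ with $y_k\to0$. Separation gives unit functionals with $0\le\sigma_W(\nu_k)\le\langle\nu_k,y_k\rangle\to0$. Every weak* cluster point of $(\nu_k)$ is nonpositive on $W$, and so is zero.

Thus $\nu_k\to0$ weak*, and uniformly on $L$. If $y+rB_Y\subset\operatorname{cl}(W+L)$, then $\langle\nu_k,y\rangle+r\le\sigma_{W+L}(\nu_k)\to0$, which forces $r=0$. □

**Lemma 3.4** *Let $D$ be closed and convex with $\operatorname{qi}D\ne\emptyset$. Let $U\subset D$ be nonempty and convex with $\operatorname{int}\operatorname{cl}(D-U)=\emptyset$.*

(i) *There is a weak\* null sequence of unit functionals with $\sigma_D(\nu_k)\to0$ and $\sup_U|\nu_k|\to0$.*

(ii) *There is an injective linear map $R:\mathbb R^2\to Y$ such that $Rh\in D+\operatorname{span}U$ only for $h=0$.*

*Proof* (i) Lemma 3.3 with $W=D-U$ gives $\sigma_D(\nu_k)+\sigma_{-U}(\nu_k)\to0$. Each summand has nonnegative lower limit because $(\nu_k)$ is weak* null. So both tend to zero. Finally, $\sigma_U\le\sigma_D$.

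(ii) Passing to a subsequence, choose inductively vectors $v_j$ with $\|v_j\|\le2$ and $\langle\nu_j,v_j\rangle=1$ such that
$$\max\Big\{|\sigma_D(\nu_j)|,\ \sup_U|\nu_j|,\ \max_{i<j}|\langle\nu_j,v_i\rangle|\Big\}\le\frac1{(j+1)!}.$$
Let $(f_j)$ take each of the four values $(\pm1,0)$, $(0,\pm1)$ infinitely often, and no other value. Put $Rh=\sum_{i\ge1}(f_i\cdot h)v_i/i!$. Then
$$|j!\langle\nu_j,Rh\rangle-f_j\cdot h|\le|h|\Big(\frac1{j+1}\sum_{i<j}\frac1{i!}+2\sum_{i>j}\frac{j!}{i!}\Big)\le\frac{6|h|}{j+1}.$$
If $Rh\in D+\operatorname{span}U$, then $\limsup j!\langle\nu_j,Rh\rangle\le0$. Hence $\limsup f_j\cdot h\le0$, and $h=0$. Injectivity follows because $0\in D+\operatorname{span}U$. □

**Remark 3.1** If $\emptyset\ne U\subset Q=\operatorname{qi}D$ and $U$ is convex, then $0\in\operatorname{qi}\operatorname{cl}(D-U)$. By Lemma 2.1(ii), the second option in Assumption (C) is then equivalent to $\operatorname{int}\operatorname{cl}(D-U)\ne\emptyset$.

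**Example 3.1** Assumption (C) holds for open convex sets, and for all convex sets in a reflexive space.

Now let $K=K_1\times K_2\subset Y_1\times Y_2$ be a closed convex cone and $q\in\operatorname{qi}K$. Suppose that $K_1\cap B_{Y_1}$ is not weakly compact and that $\operatorname{int}K_2=\emptyset$. For $U=q+((K_1\cap B_{Y_1})\times\{0\})$ we have $K-U\subset Y_1\times(K_2-q_2)$. So $\operatorname{qi}K$ fails Assumption (C). Splitting the coordinates or the interval in two, we see that this applies to the positive cones of $l^1$, $c_0$ and $L^1[0,1]$.

**Example 3.2** Let $Y=J$ be the James space of null sequences with finite norm
$$\|y\|=\sup_{p_0<\dots<p_n}\Big(\sum_{i=1}^n(y_{p_i}-y_{p_{i-1}})^2\Big)^{1/2}.$$
The unit vectors $e_n$ form a basis, and $J^{**}=J\oplus\mathbb R\mathbf 1$, where $\mathbf 1$ is the weak* limit of $e_1+\dots+e_n$ [15, Sect. 3.4]. Let $K$ be the cone of nonnegative sequences. Then $\operatorname{qi}K\neq\emptyset$, $\operatorname{int}K=\emptyset$, and $K\cap B_J$ is not weakly compact. Nevertheless, $\operatorname{qi}K$ satisfies Assumption (C).

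Suppose that it fails for $U$. By Remark 3.1 and Lemma 3.4(i), there is a weak* null sequence of unit functionals $\mu_k\in K^+$ tending to zero uniformly on $U$. The weak* closure of $U$ contains a point $u+c\mathbf 1$ with $u\in J$ and $c\neq0$. Hence $\langle\mathbf 1,\mu_k\rangle\to0$. But $\|y\|_\infty\le\|y\|$ gives
$$1=\|\mu_k\|\le\sum_n\langle\mu_k,e_n\rangle=\langle\mathbf 1,\mu_k\rangle,$$
a contradiction.

**Example 3.3** Consider Pareto efficiency, that is, $Q=K\setminus\{0\}$. Let $Z$ be any separable Banach space with a strictly convex norm, and $K=\{(z,t)\in Z\times\mathbb R\mid\|z\|\le t\}$. A convex subset of $K$ which misses $\operatorname{int}K$ lies on a ray, so Assumption (C) holds.

It fails for the positive cone of $C[0,1]$, although this cone has interior points. To see this, take $U=\{y\mid0\le y\le1,\ y(0)=0,\ y(1)=1\}$.

## 4 Applications in vector optimization

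In this section, we give explicit multiplier rules for weak $E$-efficiency and show that they reach as far as any Borel rule can. Let $S$ be a nonempty subset of a real linear space, and let $F:S\rightrightarrows Y$ have nonempty values. We study
$$\text{(VP)}\qquad\min F(x)\quad\text{subject to }x\in S.$$

Throughout this section, $K$ is a proper closed convex cone, $E$ is a convex improvement set with respect to $K$, and $D=\operatorname{cl}E$. We assume that
$$\operatorname{qri}D\subset E\quad\text{and}\quad D\text{ is not an affine subspace}. \tag{2}$$
Thus $\operatorname{qri}E=\operatorname{qri}D$. The inclusion holds for closed $E$, and for $E=K\setminus\{0\}$ with $K$ pointed. If $\operatorname{qi}K\neq\emptyset$, as in [1], then $\operatorname{qi}E=\operatorname{qri}E\neq\emptyset$, and the second part of (2) follows from the first. Assumption (Q) is not needed.

**Definition 4.1** A pair $(\bar x,\bar y)$ with $\bar x\in S$ and $\bar y\in F(\bar x)$ is a weak $E$-efficient point of (VP) if $(\bar y-\operatorname{qri}E)\cap F(S)=\emptyset$. The set of the corresponding values $\bar y$ is denoted by $W_E$.

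For $\operatorname{qi}E\neq\emptyset$ this is Definition 4.1 of [1]. Put
$$G=-D,\qquad\sigma=\sigma_{-E}=\sigma_G,\qquad P=\{\mu\in Y^*\mid\sigma(\mu)<\infty\}.$$
Since $E+K=E$, we have $P\subset K^+$. A *linear multiplier* at $\bar y$ is a functional $\mu\in K^+\setminus\{0\}$ with
$$\langle\mu,y-\bar y\rangle\ge\sigma(\mu)\quad\text{for all }y\in F(S). \tag{3}$$
This is the scalar optimality condition of [1,4]. Every nonempty subset of $Y$ is the image of a problem with $F(x)=\{x\}$, so in constructions we only specify $F(S)$.

**Theorem 4.1** *Let $E$ satisfy (2) and $\operatorname{qi}E\ne\emptyset$.*

(i) *If $\operatorname{int}E\neq\emptyset$ and $F(S)$ is convex, then $\bar y\in F(S)$ belongs to $W_E$ if and only if it has a linear multiplier.*

(ii) *If $\operatorname{int}E=\emptyset$, then there is a compact convex set $F(S)$ of dimension at most three such that $0\in W_E$ has no linear multiplier.*

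*Proof* Part (i) is the classical separation theorem, see [4].

For (ii), note that $\operatorname{int}D=\emptyset$ by (2). There is $x\in D$ with $[0,x]\cap\operatorname{qi}D=\emptyset$. If $0\in D$, take $x=0$. Otherwise use the Bishop–Phelps theorem [19], by which $D$ is the intersection of its supporting closed half-spaces. It gives $x\in D$ and $\eta\in Y^*$ with $\langle\eta,x\rangle=\inf_D\eta>0$.

Fix $q\in\operatorname{qi}D$. By Lemma 3.3, we may apply Lemma 3.4 to $U=[x,q]$. Put $w=R(1,0)$ and
$$B=\{rx+sq+tw\mid r,s\in[0,1],\ s^2\le t\le1\},\qquad F(S)=-B.$$
A point of $B\cap D$ has $t=0$, and hence $s=0$. So $B\cap\operatorname{qi}D=\emptyset$, which means that $0\in W_E$.

Suppose that (3) holds at $\bar y=0$. Then $\mu\le\beta:=\inf_D\mu$ on $B$, and in particular $\beta\ge0$. Since $\langle\mu,x\rangle\ge\beta$, the points $x+sq+s^2w$ give $\langle\mu,q\rangle+s\langle\mu,w\rangle\le0$ for $0<s\le1$. Therefore $\langle\mu,q\rangle\le0\le\beta$. Since $q\in\operatorname{qi}D$, this forces $\mu=0$. □

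**Remark 4.1** In (ii), $\operatorname{cone}(F(S)+E)$ is convex, and $E$ may satisfy Assumption (Q), as $l^p_+\setminus\{0\}$ does. So closedness cannot be removed from Theorems 4.1 and 4.2 of [1] for any $E$ of our class with empty interior.

**Lemma 4.1** *Let $A\in\mathcal C$ and $A\cap\operatorname{qri}G=\emptyset$. Then there is $\mu\in P$, nonconstant on $E$, such that $\mu=\sigma(\mu)$ on $A\cap G$.*

*Proof* If $A\cap G=\emptyset$, strictly separate $G$ from a point of its affine hull outside $G$. Otherwise take the point $p\in A\cap G$ of Lemma 3.1(iv). Since $p\notin\operatorname{qri}G$, some functional which is nonconstant on $G$ attains its maximum over $G$ at $p$. It is constant on $A\cap G$. □

**Theorem 4.2** *Let $E$ satisfy (2) and let $\operatorname{qri}E$ satisfy Assumption (C). Suppose that $F(S)$ or $F(S)+K$ is closed and convex. Then, for every $\bar y\in Y$, exactly one of the following statements holds:*

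(i) *$(\bar y-\operatorname{qri}E)\cap F(S)\neq\emptyset$;*

(ii) *there are $\mu,\lambda_1,\lambda_2,\ldots\in P$, with $\mu$ nonconstant on $E$, such that*
$$\langle\mu+\lambda_n,y-\bar y\rangle\ge\sigma(\mu)+\sigma(\lambda_n)-\frac1n \tag{4}$$
*for all $n$ and all $y\in F(S)$ with $\|y-\bar y\|<n$.*

*In particular, $\bar y\in F(S)$ belongs to $W_E$ if and only if (ii) holds.*

*Proof* Suppose that both hold, and let $y\in F(S)$ satisfy $y-\bar y\in\operatorname{qri}G$. Since $\langle\lambda_n,y-\bar y\rangle\le\sigma(\lambda_n)$, (4) gives $\langle\mu,y-\bar y\rangle\ge\sigma(\mu)$. This contradicts Lemma 2.1(i).

Now suppose that (i) fails. Let $A$ be whichever of $F(S)-\bar y$ and $F(S)+K-\bar y$ is closed and convex. Lemma 3.1(i) gives $\operatorname{qri}D+K\subset\operatorname{qri}D$, so $A\cap\operatorname{qri}G=\emptyset$. Put $A_r=A\cap rB_Y$.

*Case 1: $\operatorname{qi}G\ne\emptyset$ and $\operatorname{int}\operatorname{cl}(G-A_r)\ne\emptyset$ for some $r$.* By Lemma 3.1(ii) and (iii), $\operatorname{int}(G-A)$ is nonempty and does not contain $0$. Separation gives $\mu\ne0$ with $\sigma(\mu)\le\inf_A\mu$. This $\mu$ is nonconstant on $E$, and we take $\lambda_n=0$.

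*Case 2: Case 1 does not occur.* We first claim that every sequence $(a_k)\subset A_r$ with $\operatorname{dist}(a_k,G)\to0$ is relatively weakly compact. Suppose not. Choose $g_k\in G$ with $\|g_k-a_k\|\to0$, fix $q\in\operatorname{qri}G$, and put
$$U=\tfrac12\big(q+\operatorname{cl}\operatorname{conv}\{g_k\}\big),\qquad L=\tfrac12\big(q-a_1+\operatorname{cl}\operatorname{conv}\{g_k-a_k\}\big).$$
Then $U\subset\operatorname{qri}G$ is not weakly compact, $L$ is compact, and $U\subset A_r+L$.

By Assumption (C), $\operatorname{cl}(G-U)$ has interior points. So $G$ lies in no closed hyperplane, that is, $\operatorname{qi}G\neq\emptyset$. Also $\operatorname{cl}(G-A_r-L)$ has interior points, and by Lemma 3.3 so does $\operatorname{cl}(G-A_r)$. This is Case 1, and the claim follows.

Take $\mu$ from Lemma 4.1 and fix $n$. If $A_n=\emptyset$, put $\lambda_n=0$. Otherwise there is $N$ such that
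$$\langle\mu,a\rangle+N\operatorname{dist}(a,G)\ge\sigma(\mu)-\frac1n\quad\text{for all }a\in A_n. \tag{5}$$
Indeed, points $a_N$ violating (5) for $N=1,2,\ldots$ would satisfy $\operatorname{dist}(a_N,G)\to0$. By the claim they would have a weak cluster point $a\in A\cap G$ with $\langle\mu,a\rangle\le\sigma(\mu)-1/n$. This is impossible by the choice of $\mu$.

The set $Z=\{\lambda\in NB_{Y^*}\mid\sigma(\lambda)\le Nn\}$ is convex and weak* compact. For $a\in A_n$,
$$N\operatorname{dist}(a,G)=\max_{\lambda\in Z}\big(\langle\lambda,a\rangle-\sigma(\lambda)\big).$$
The function $\langle\mu+\lambda,a\rangle-\sigma(\lambda)$ is continuous and affine in $a$, and concave and weak* upper semicontinuous in $\lambda$. By (5) and the minimax theorem [20], some $\lambda_n\in Z$ satisfies (4). □

**Remark 4.2** The assumptions of Theorem 4.2 do not depend on $\bar y$, and $\operatorname{qi}E$ may be empty. The last step of the proof is the familiar passage from weak compactness to sequential multipliers. Compare [7–9] and Stein's condition for admissibility [21]. What is new is that Assumption (C) suffices and that, by Theorem 3.1, nothing weaker does.

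When the quasi interior is nonempty, the obstruction already appears within one problem.

**Theorem 4.3** *Let $E$ satisfy (2), and suppose that $\operatorname{qi}E$ is nonempty and fails Assumption (C). Then there is an injective linear map $R:\mathbb R^2\to Y$ with the following property. For every coanalytic set $N\subset\mathbb T$ there is a closed bounded convex set $F(S)\supset-R(\mathbb T)$ such that*
$$\{s\in\mathbb T\mid-Rs\in W_E\}=N .$$
*If $N$ is not Borel, then $W_E$ is not of the form $\{\bar y\mid\exists m:(\bar y,m)\in\mathcal T\}$ for any standard Borel space $\mathcal M$ and any Borel set $\mathcal T\subset Y\times\mathcal M$.*

*Proof* Let $U\subset\operatorname{qi}E$ violate Assumption (C). By Remark 3.1, Lemma 3.4 applies and gives $R$. Take $\Gamma$ from Lemma 3.2 for $M=\mathbb T\setminus N$. Put $F(S)=-B$, where
$$B=\{\theta(u+Rh)+(1-\theta)Rh'\mid(u,h)\in\Gamma,\ h'\in\mathbb D,\ \theta\in[0,1]\}.$$
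This set is bounded and convex. It is also closed. Indeed, along a convergent sequence in $B$ we may assume that $\theta$, $h$ and $h'$ converge. If $\theta\to0$, the limit lies in $R(\mathbb D)$. Otherwise $u$ converges too, and $\Gamma$ is closed.

For $s\in\mathbb T$, we have $-Rs\notin W_E$ if and only if $B-Rs$ meets $\operatorname{qi}E$. If $s\in M$, there is $(u,s)\in\Gamma$, and $u\in(B-Rs)\cap\operatorname{qi}E$. Conversely, suppose that
$$\theta u+R\big(\theta h+(1-\theta)h'-s\big)\in\operatorname{qi}E .$$
Lemma 3.4(ii) gives $\theta h+(1-\theta)h'=s$. Then $\theta u\in E$, so $\theta>0$ because $0\notin E$. Since $s$ is an extreme point of $\mathbb D$, we get $h=s$, and so $s\in M$.

Finally, if $W_E$ had the stated form, then $N$ would be analytic, and hence Borel. □

Even for these problems there is an exact rule if limits may be iterated transfinitely, as in Banach's theory of weak* derived sets (see [13]). Given $\bar y\in F(S)$, let $\Lambda_0$ be the cone of sums $\ell_1+\ell_2$ of continuous affine functions with $\ell_1\ge0$ on $F(S)-\bar y$ and $\ell_2\ge0$ on $G$. For $0<\alpha<\omega_1$, let $\Lambda_\alpha$ consist of the pointwise limits of sequences from $\bigcup_{\beta<\alpha}\Lambda_\beta$.

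**Definition 4.2** Let $\operatorname{qi}E\neq\emptyset$. A *multiplier of order $\alpha$* at $\bar y$ is a functional $\mu\in P\setminus\{0\}$ with $\mu-\sigma(\mu)\in\Lambda_\alpha$. The *order* $o(E)$ is the least countable $\alpha$ such that, whenever $F(S)$ is closed, bounded and convex, every point of $W_E$ has a multiplier of order $\alpha$. If there is no such $\alpha$, we put $o(E)=\omega_1$.

**Theorem 4.4** *Let $E$ satisfy (2) and $\operatorname{qi}E\neq\emptyset$. If $F(S)$ is closed, bounded and convex, then $\bar y\in F(S)$ belongs to $W_E$ if and only if it has a multiplier of some countable order. Moreover,*
$$o(E)=\begin{cases}0,&\text{if }\operatorname{int}E\neq\emptyset,\\ 1,&\text{if }\operatorname{int}E=\emptyset\text{ and }\operatorname{qi}E\text{ satisfies Assumption (C)},\\ \omega_1,&\text{if }\operatorname{qi}E\text{ fails Assumption (C)}.\end{cases}$$
*In the last case, the least orders are unbounded already on the set $W_E$ of a single such problem.*

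*Proof* Put $A=F(S)-\bar y$ and $\Lambda=\bigcup_{\alpha<\omega_1}\Lambda_\alpha$. Every member of $\Lambda$ is nonnegative on $A\cap G$, whereas $\mu-\sigma(\mu)<0$ on $\operatorname{qi}G$ for $\mu\in P\setminus\{0\}$. This proves sufficiency.

Conversely, let $\bar y\in W_E$ and take $\mu$ from Lemma 4.1. Regard $\Lambda$ as a convex cone in $(Y\times\mathbb R)^*$. It is weak* sequentially closed, so it is weak* closed by separability and the Krein–Šmulian theorem. If $\mu-\sigma(\mu)\notin\Lambda$, there is $(y,t)\in Y\times\mathbb R$ with
$$\langle\mu,y\rangle-t\sigma(\mu)<0\le\langle\lambda,y\rangle+tc\quad\text{for all }\lambda+c\in\Lambda .$$
Since $1\in\Lambda$, we have $t\ge0$. As $A$ is bounded, every $\lambda\in Y^*$ is the linear part of a member of $\Lambda$. So $t=0$ would give $y=0$, which is impossible. Hence $t>0$, and $y/t\in A\cap G$ by separation. This contradicts the choice of $\mu$.

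A linear multiplier has order $0$. Conversely, suppose that $\mu-\sigma(\mu)=\ell_1+\ell_2\in\Lambda_0$ with $\mu\neq0$. Then $\ell_1\ge0$ on $A$, $\ell_1\le0$ on $G$ and $\ell_1<0$ on $\operatorname{qi}G$. So the linear part of $\ell_1$ is a linear multiplier. By Theorem 4.1, $o(E)=0$ if and only if $\operatorname{int}E\ne\emptyset$.

Under Assumption (C), take $\mu$ and $\lambda_n$ from Theorem 4.2. With $\ell_2=\sigma(\lambda_n)-\lambda_n$, (4) shows that $\mu-\sigma(\mu)+1/n\in\Lambda_0$ for large $n$. Thus $o(E)\le1$.

Finally, suppose that Assumption (C) fails. By Theorem 4.3, fix $F(S)$ such that $W_E$ is not analytic. The set $\{(\bar y,\ell)\mid\ell\in\Lambda_0\}$ is analytic, since the conditions on $\ell_1$ and $\ell_2$ can be checked on countable dense sets. Pointwise convergence of a sequence of continuous affine functions is a Borel condition, since it means boundedness in norm together with convergence on a countable dense set.

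Analytic sets are stable under countable unions, countable intersections and projections. By induction, $\{(\bar y,\ell)\mid\ell\in\Lambda_\alpha\}$ is analytic for every $\alpha<\omega_1$. So the points with a multiplier of order $\alpha$ form an analytic subset of $W_E$, which cannot be all of $W_E$. □

**Example 4.1** Let $K$ be the natural positive cone, and let $E=K\setminus\{0\}$ or $E=q+K$ with $q\in K\setminus\{0\}$. By Examples 3.1 and 3.2:

(i) $o(E)=0$ in $C[0,1]$;

(ii) $o(E)=1$ in $l^p$ and $L^p[0,1]$ for $1<p<\infty$, and in the James space;

(iii) $o(E)=\omega_1$ in $l^1$, $c_0$ and $L^1[0,1]$.

We close with the remaining hypothesis of [1], namely convexity. The next result needs neither (2) nor any compactness.

**Theorem 4.5** *Let $K-K=Y$, let $E\subset K$ be a convex improvement set, and let $F(S)$ be closed with $F(S)+K=F(S)$. If every point of $W_E$ has a linear multiplier, then $\operatorname{cl}(F(S)+E)$ is convex. In particular, if $K$ is pointed and $E=K\setminus\{0\}$, then $F(S)$ is convex.*

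*Proof* By Lemma 2.1(ii), $\operatorname{qi}K\ne\emptyset$. Put $C=\operatorname{cl}(F(S)+E)$, so that $C+K=C\subset F(S)$. It is enough to show that $z=z_0+k\in C$ for all $z_0\in\operatorname{conv}C$ and $k\in\operatorname{qi}K$.

Suppose that $z\notin C$. The closed set $C'=C\cap(z+K)$ is nonempty because $K-K=Y$. Ekeland's variational principle [22] gives $\bar y\in C'$ with
$$\|y-z\|\ge\|\bar y-z\|-\tfrac12\|y-\bar y\|\quad\text{for all }y\in C'. \tag{6}$$

We claim that $\bar y\in W_E$. Otherwise $\bar y=a+e$ with $a\in F(S)$ and $e\in\operatorname{qi}E$. Put $d=z-\bar y\neq0$. Since $\operatorname{cone}(E-e)$ is dense, there are arbitrarily small $h$ with $e+t(d+h)\in E$ for some $t\in(0,1]$. Since $K$ is closed and generating, there is a constant $c$ such that every $h$ has a majorant $p\in K\cap(h+K)$ with $\|p\|\le c\|h\|$ [23, Theorem 2.37].

We thus find $t\in(0,1]$ and $p\in K$ with $\|p\|\le\|d\|/4$ and $e+t(d+p)\in E$. The point $y=\bar y+t(d+p)$ lies in $C$, and $y-z=(1-t)(\bar y-z)+tp\in K$. Moreover,
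$$\|y-z\|\le\|d\|-\tfrac34t\|d\|,\qquad\|y-\bar y\|\le\tfrac54t\|d\| .$$
This contradicts (6), and the claim follows.

Let $\mu$ be a linear multiplier at $\bar y$. By (3), $\langle\mu,\bar y\rangle\le\inf_C\mu\le\langle\mu,z_0\rangle$. But $\bar y\in z_0+k+K$ and $\langle\mu,k\rangle>0$, a contradiction. □

## 5 Concluding remarks

In a separable Banach space, Assumption (C) characterizes the Borel evenly convex sets which admit a Borel alternative theorem. For weak $E$-efficiency under (2), it follows that nonlinear or operator-valued multipliers with a Borel test cover no more improvement sets than the single sequence in (4).

Separability was used both for the descriptive set theory and in Lemma 3.1(iv). We do not know the corresponding classification in nonseparable spaces, or for Borel convex sets which are not evenly convex. For closed improvement sets and for Pareto efficiency, Theorem 3.1 decides whether a Borel rule exists, but its proof does not give one as explicit as (4).
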